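# Minimum Cost Maximum Flow in Continuous-Time Dynamic Networks: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Mi and Zhang state that a successive shortest path algorithm finds a minimum cost maximum flow, with a given departure time and no waiting, in every continuous-time FIFO network. This theorem cannot be proved at full strength: on a network with four nodes and constant data, the output is neither maximum nor cheapest for its value. Their problem is also NP-hard with unit capacities and constant delays. We prove a corrected theorem, in which traversals of an arc that start at different times are bounded separately. One cut inequality then gives both maximum value and minimum cost. The original algorithm, with exact shortest paths, is correct in FIFO networks where distinct traversals of an arc never overlap. For those networks, and for strictly FIFO networks, the corrected algorithm needs a number of operations polynomial in the size of the graph and the largest capacity.**

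*Index Terms*—**Minimum cost maximum flow, continuous-time dynamic network, earliest arrival flow, dynamic cut.**

## I. Introduction

In transportation and communication networks, the delay and the capacity of an arc often depend on time. When the cost of a unit of flow is its travel time, it is natural to ask for the largest amount that can be sent at a given moment and for the cheapest way to send it.

In 1958, Ford and Fulkerson [5] introduced dynamic flows and time-expanded networks. Gale [6] showed that a single flow can maximize the amount delivered by every deadline. Wilkinson [13] and Minieka [12] constructed such *earliest arrival flows* by successive augmentation. In 1982, Jarvis and Ratliff [8] observed that these flows also minimize the average arrival time.

Several nearby problems are hard. Melkonian [10] proved NP-hardness when a capacity limits the total amount present on an arc. Related hardness results concern length-bounded flows [1], non-FIFO shortest paths without waiting [14], and time-dependent capacities [2].

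In 2022, Mi and Zhang [11] considered flow that leaves the source at one instant and never waits, under the First In First Out (FIFO) condition. We call their Algorithm 3 *Algorithm MZ*. Their main result says that it returns a flow of maximum value (Theorem 14) and minimum cost (Theorem 15). Their Theorem 16 bounds its running time by a polynomial in the size of the graph, the largest capacity, and the number of pieces of the weight functions.

**We do not prove this result as stated, because it is false.** Example 1 refutes Theorems 14 and 15 of [11]. Theorem 7 shows that no correct algorithm has a running time of the claimed kind unless P = NP. We prove the following instead.

- If each traversal of an arc is bounded separately, and the residual network is updated accordingly, both optimality statements hold, even without FIFO (Theorem 4).
- If the network is FIFO and distinct traversals of an arc never overlap, both statements hold for the original problem and for Algorithm MZ with exact shortest paths (Corollary 5).
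- In those networks, and in strictly FIFO networks, the corrected algorithm uses polynomially many operations in the size of the graph and the largest capacity (Theorem 6). This is not the bound claimed in [11].

Theorem 4 could also be deduced from the static successive shortest path theorem [3], whose usual proofs use negative cycles or node potentials. Our proof uses neither, and it needs no flow decomposition and no cited theorem. Its ideas are classical: they are the earliest arrival argument of [6], [12], [13] and the cost identity of [8]. We arrange them so that one cut inequality settles value and cost together.

Section II fixes the model. Section III gives the counterexample and the corrected algorithm. Section IV contains the proofs, and Section V summarizes the results.

## II. Problem Formulation and Basic Concepts

### A. The Dynamic Network and Dynamic Flow

**Definition 1 (dynamic network).** A *dynamic network* is a directed graph $G$ with $n$ nodes and $m$ arcs, together with a time horizon $[0,T]$. No arc enters the source $v_s$, and no arc leaves the sink $v_d$. Each arc $e$ has a continuous delay $w_e:[0,T]\to(0,\infty)$ and a capacity $c_e:[0,T]\to\{1,\dots,c_{\max}\}$. The network is *FIFO* if every function $t+w_e(t)$ is nondecreasing, and *strictly FIFO* if every such function is strictly increasing.

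Fix a departure time $t_s\in[0,T]$ and put $s=(v_s,t_s)$.

**Definition 2 (expanded network).** The nodes of the *expanded network* $D$ are the node-time pairs reachable from $s$ by steps
$$(x,t)\to(y,t'),\qquad e=(x,y)\in E(G),\quad t'=t+w_e(t)\le T.$$
Each such step is an arc $a$ of $D$, called a *copy* of $e$. Its *period* is $I_a=[t,t']$, and its capacity is $u(a)=\min_{\tau\in I_a}c_e(\tau)$. The pairs $(v_d,t)$ of $D$ are its *terminals*. We call $G$ *separated* (for the given $t_s$) if distinct copies of the same arc have disjoint periods.

By continuity, the delays have a positive lower bound. Hence $D$ is finite and acyclic. No time is rounded in its construction.

**Definition 3 (dynamic flow).** A *flow* is a nonnegative real function $f$ on the arcs of $D$ that is conserved at every pair other than $s$ and the terminals. Its *value* $Val(f)$ is the amount leaving $s$, and its *cost* is $\phi(f)=\sum_a |I_a|\,f(a)$. It is *feasible* if
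$$\sum_{a\text{ copy of }e,\ \tau\in I_a} f(a)\le c_e(\tau)\quad\text{for all }e\text{ and }\tau, \tag{1}$$
and *copy-feasible* if
$$f(a)\le u(a)\quad\text{for all }a. \tag{2}$$

**Problem 1.** Among the feasible flows of maximum value, find one of minimum cost.

**Problem 2.** Among the copy-feasible flows of maximum value, find one of minimum cost.

Problem 1 is the problem of [11], whose Definition 4 and residual update bound the total amount on an arc at each moment. The cut capacity in [11, Definition 7], however, adds up the numbers $u(a)$, which corresponds to Problem 2. Condition (1) implies (2), and the two are equivalent in a separated network.

Let $A_f(\theta)$ be the amount that $f$ delivers to terminals of time at most $\theta$. Then $A_f(T)=Val(f)$. Write each $|I_a|$ as head time minus tail time, and collect the terms of $\phi(f)$ at each pair. By conservation, only $s$ and the terminals contribute, and each unit delivered at time $t$ costs $t-t_s$. Therefore
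$$\phi(f)=\int_{t_s}^{T}\bigl(Val(f)-A_f(\theta)\bigr)\,d\theta. \tag{3}$$

### B. The Dynamic Cut

Let $f$ be copy-feasible. Its *residual network* $D_f$ contains each arc $a$ with $f(a)<u(a)$, with capacity $u(a)-f(a)$. It also contains the reverse of each arc $a$ with $f(a)>0$, with capacity $f(a)$.

Let $S_f$ be the set of pairs reachable from $s$ in $D_f$. Under $f$, the arcs of $D$ leaving $S_f$ are full and those entering it are empty. Let $Cap(S_f)$ be the total capacity of the leaving arcs.

For a flow $g$, let $d_g(S_f)$ be the amount that $g$ delivers to terminals outside $S_f$. By conservation, this is the flow of $g$ leaving $S_f$ minus the flow of $g$ entering it. Hence every copy-feasible $g$ satisfies
$$d_g(S_f)\le Cap(S_f)=d_f(S_f)\le Val(f). \tag{4}$$

## III. Algorithm Scheme

### A. The original algorithm and a counterexample

Algorithm MZ starts from the zero flow and augments along a residual path of least delay until no path to the sink remains. We assume that these paths are computed exactly and repeat no node-time pair.

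It keeps one residual capacity function for each arc $e$ of $G$, initially $c_e$, and one for its reverse, initially $0$. A traversal can carry the minimum of the relevant function over its period. For a copy of $e$ with period $[t,t']$, the updates [11, Algorithm 2] are as follows.

- *Sending* $\delta$ subtracts $\delta$ from the function of $e$ on $[t,t']$ and adds $\delta$ to the reverse function there. The reverse arc is opened at the single time $t'$, with delay $t-t'$. If zeros appear in the function of $e$, then $e$ is closed at every departure time whose period would meet them.
- *Cancelling* $\delta$ makes the opposite changes to the two functions. It reopens the departure times closed by the zeros it removes. It closes the reverse arc at $t'$ if the reverse function becomes zero on $[t,t']$.

**Example 1 (counterexample).** Let $t_s=0$ and $T=8$. Give every arc capacity $1$ and the following constant delay, so that the network is strictly FIFO.

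| arc | $(v_s,x)$ | $(x,y)$ | $(y,v_d)$ | $(v_s,y)$ | $(x,v_d)$ | $(v_s,v_d)$ |
|---|---|---|---|---|---|---|
| delay | 1 | 1 | 2 | 3 | 4 | 7 |

The unique shortest path is $\langle v_s,x,y,v_d\rangle$, visited at times $0,1,2,4$. Algorithm MZ sends one unit along it. This closes $(v_s,x)$ for departures in $[0,1]$ and $(y,v_d)$ for departures in $[0,4]$. Reverse arcs open only at the pairs $(x,1)$, $(y,2)$ and $(v_d,4)$.

From $s$ one can now reach only $(y,3)$, which is a dead end, and $(v_d,7)$. The algorithm sends a second unit along $(v_s,v_d)$ and stops. Its output has **value 2 and cost 11**.

The paths $\langle v_s,x,v_d\rangle$ and $\langle v_s,y,v_d\rangle$ share no arc, and each has delay $5$. They give a flow of **value 2 and cost 10**. Adding the arc $(v_s,v_d)$ gives a flow of **value 3**. Both flows satisfy (1) and (2). Thus Theorems 14 and 15 of [11] fail under either meaning of capacity.

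The proof of Theorem 14 in [11] assumes that a blocked traversal is full. Here the traversal of $(y,v_d)$ during $[3,5]$ is blocked but empty. It is blocked by the traversal during $[2,4]$, which cannot be cancelled from $(y,3)$.

### B. The corrected algorithm

We keep one residual capacity for each copy. Since reverse arcs have negative delays, every residual path from $s$ to $(v_d,t)$ has delay $t-t_s$. A shortest path is therefore any path to the earliest reachable terminal.

**Algorithm 1** Augment to the earliest terminal

1. Set $f=0$.
2. If $S_f$ contains no terminal, return $f$.
3. Choose a simple path in $D_f$ from $s$ to the earliest terminal in $S_f$.
4. Augment $f$ along this path by its least residual capacity, and go to step 2.

## IV. Correctness and Complexity

**Theorem 4.** *In any dynamic network, Algorithm 1 stops after at most $mc_{\max}$ augmentations. Each flow $f$ of the run has minimum cost among the copy-feasible flows of its value. It is a maximum copy-feasible flow if and only if $S_f$ contains no terminal. In particular, the output solves Problem 2.*

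*Proof:* The flows of the run are integral and copy-feasible. Each augmentation raises the value by at least $1$, and the arcs leaving $s$ have total capacity at most $mc_{\max}$. This proves the first claim. An augmentation increases the amount delivered to its last terminal and leaves the amounts at the other terminals unchanged.

Fix $\theta\in[t_s,T]$. Let $f^*$ be the first flow of the run for which $S_{f^*}$ contains no terminal of time at most $\theta$. All earlier augmenting paths ended by time $\theta$, so
$$A_f(\theta)=Val(f)\quad\text{for every } f \text{ up to and including } f^*. \tag{5}$$
For every copy-feasible $g$ and every $f$ from $f^*$ on, (4) and (5) give
$$A_g(\theta)\le d_g(S_{f^*})\le Val(f^*)=A_{f^*}(\theta)\le A_f(\theta). \tag{6}$$

Now let $f$ be any flow of the run, and let $g$ be copy-feasible with $Val(g)=Val(f)$. For each $\theta$, either (5) or (6) applies, and both give $A_g(\theta)\le A_f(\theta)$. By (3), $\phi(f)\le\phi(g)$.

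For $\theta=T$, the flow $f^*$ is the output, and (6) gives $Val(g)\le Val(f^*)$ for every copy-feasible $g$. So the output is maximum, while all earlier flows have smaller value. ■

**Corollary 5.** *In a separated FIFO network, Algorithm MZ with exact shortest paths solves Problem 1. Each of its intermediate flows has minimum cost among the feasible flows of the same value.*

*Proof:* The periods of the copies of an arc $e$ are disjoint. Hence an update for one copy changes no capacity on the period of another, and it neither opens nor closes another copy or its reverse.

By induction on the augmentations, the two residual functions on $I_a$ are $c_e-f(a)$ and $f(a)$. Moreover, $a$ is open exactly when $f(a)<u(a)$, and its reverse is open exactly when $f(a)>0$. So Algorithm MZ works in $D_f$, and its run is a run of Algorithm 1. Since (1) and (2) are equivalent here, Theorem 4 applies. ■

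This completes the proof of correctness. We turn to the running time. The network $D$ can be exponentially large, so we avoid constructing it.

An *operation* is an arithmetic step, a comparison, an evaluation of some $w_e$, or a computation of the minimum of some $c_e$ on an interval. We use one standard fact. In a FIFO network, Dijkstra's algorithm with Fibonacci heaps finds the earliest arrival at $v_d$ from a given node and time in $O(m+n\log n)$ operations (see [4]). The search order below is that of the A\* method [7].

**Theorem 6.** *Suppose that $G$ is strictly FIFO, or is FIFO and separated. Let $F\ge1$ be an upper bound on the maximum value in Problem 2, for example $F=mc_{\max}$. Then Algorithm 1 can be implemented with*
$$O\bigl(mF^2(m+n\log n+\log F)\bigr)$$
*operations.*

*Proof:* Either hypothesis gives the following property.

(∗) Let $(x,t)$ and $(x,t')$ be pairs of $D$ with $t<t'$. If an arc has a copy leaving $(x,t')$, then it has a copy leaving $(x,t)$, and that copy arrives strictly earlier.

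For a pair $p$, let $h(p)$ be the earliest time of a terminal reachable from $p$ in $D$, or $\infty$ if there is none. One run of Dijkstra's algorithm in $G$ computes $h(p)$. The function $h$ does not decrease along arcs of $D$. By (∗), two different pairs with the same node of $G$ cannot have the same finite value of $h$.

To carry out steps 2 and 3, search $D_f$ from $s$. Always take a discovered, unscanned pair of least finite $h$. Stop if it is a terminal or if no such pair exists, and otherwise scan its outgoing arcs. Let $\theta$ be the time of the earliest terminal in $S_f$, or $\infty$ if there is none.

*The search takes only pairs with $h\le\theta$, and it finds $(v_d,\theta)$ if $\theta<\infty$.* We may assume $\theta<\infty$. An augmentation changes only arcs with both ends in the reachable set, so this set can only shrink during the run. Thus all earlier augmenting paths ended by time $\theta$. By conservation and acyclicity, the head of every arc carrying flow has $h\le\theta$.

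Let $P$ be a path in $D_f$ from $s$ to $(v_d,\theta)$. From any pair of $P$, follow $P$ until a reverse arc starts or $P$ ends. The pair reached has $h\le\theta$, so $h\le\theta$ on all of $P$. Until the search stops, the first unscanned pair of $P$ is available. Hence every pair taken has $h\le\theta$, and the search stops at $(v_d,\theta)$.

*At most $F$ values of $h$ below $\theta$ occur on $S_f$.* Suppose that $p\in S_f$ and $h(p)=\eta<\theta$. On a path in $D$ from $p$ to $(v_d,\eta)$, the function $h$ is constantly $\eta$. This path ends outside $S_f$, so some arc leaving $S_f$ has a tail with $h=\eta$. Different values of $\eta$ give different arcs. Each has capacity at least $1$, and $Cap(S_f)\le F$ by (4). This proves the claim.

A search therefore takes at most $F+1$ pairs for each node $v$ of $G$. By (∗), no two copies of an arc have the same head. So each pair $(v,t)$ has at most one outgoing arc in $D_f$ for each arc of $G$ entering or leaving $v$. Thus a search examines $O(mF)$ arcs.

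Store the discovered pairs and the nonzero flow values in balanced search trees. Each examined arc then costs $O(m+n\log n+\log F)$ operations. There are at most $F+1$ searches. ■

The last theorem shows that, unless P = NP, this polynomial bound extends neither to Problem 1 in all strictly FIFO networks nor to Problem 2 in all FIFO networks. It uses the standard chain of two-way choices; compare [1], [2], [14].

**Theorem 7.** *For integer data written in binary, it is NP-hard to decide whether the maximum value is at least $2$ in each of the following cases:*

*(a) Problem 1, with constant delays and all capacities equal to $1$;*

*(b) Problem 2 in FIFO networks, with constant capacities at most $2$ and all delays constant except one, which has two linear pieces.*

*Proof:* Given positive integers $b_1,\dots,b_k$ and $B$, it is NP-hard to decide whether some subset of the $b_i$ has sum $B$, even when $\sum_i b_i=2B$ [9]. Take such an instance, and put $L=2B+1$ and $t_s=0$.

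Create nodes $v_s=x_0,x_1,\dots,x_k$. Join $x_{i-1}$ to $x_i$ by an arc of delay $2L$, and also by a two-arc path with delays $L$ and $L+b_i$. Routes to $x_k$ correspond to subsets. A subset with sum $\sigma$ gives the arrival time $2kL+\sigma$.

(a) Let all capacities be $1$, and let $v_d=x_k$ and $T=2kL+B$. A subset with sum $B$ and its complement give arc-disjoint routes arriving at $T$. These carry a feasible flow of value $2$.

Conversely, the departure times of the copies of any arc differ by at most $2B<L$, so their periods share a point. By (1), each arc carries at most one unit in total. A feasible flow of value at least $2$ therefore has value exactly $2$ and sends one unit through every arc. Its cost is $4kL+2B=2T$. No flow arrives after $T$, so all of it arrives at $T$. Hence some route has $\sigma=B$.

(b) Give the arcs of the chain capacity $2$, and put $M=2kL+B$ and $T=M+3$. Append an arc $(x_k,y)$ of capacity $2$ and delay $1+|t-M+1|$. Then append an arc $(y,v_d)$ of capacity $1$ and delay $1$. This network is FIFO.

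A route reaches $y$ at time $M$ if $\sigma<B$, and at time $M+2$ if $\sigma=B$. It cannot reach $y$ by time $T$ if $\sigma>B$. If no subset has sum $B$, the last arc has only one copy, so the value is at most $1$. Otherwise, a route with $\sigma=0$ and a route with $\sigma=B$ carry a copy-feasible flow of value $2$. ■

## V. Conclusion

The main theorem of [11] fails because overlapping traversals of an arc compete for capacity in a way that its augmenting paths cannot undo. The problem posed there is NP-hard even with constant delays and unit capacities.

When traversals are bounded separately, maximum value and minimum cost both follow from the cost identity (3) and the cut inequality (4). This also proves the original optimality statements for separated FIFO networks, with exact shortest paths. For those networks and for strictly FIFO networks, the corrected algorithm uses a number of operations polynomial in $n$, $m$ and $c_{\max}$.
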